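# Quantile estimation faster than root-$n$ at almost every quantile density of a Besov ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

In wavelet coordinates, a Besov ball $B^s_{\infty,\infty}$ of quantile densities is a product of intervals, so it carries a uniform probability measure. Sample quantiles and empirical wavelet coefficients converge at the minimax rate $n^{-1/2}$. We ask whether this is also the best rate at almost every point of the ball. For balls built on smooth Daubechies wavelets on $[0,1]$ and bounded away from zero, the answer is yes if $s>1$ and no if $s<1$. An estimator that uses $s$ and the basis recovers almost every quantile function in supremum norm at the rate $n^{-3/(4s+3)}$ if $s\le 1/4$, and $n^{-(s+2)/(4s+2)}$ if $1/4\le s<1$. For $1/2\le s<1$, it recovers the mean and each wavelet coefficient at the rate $n^{-3/(4s+2)}$. These rates hold up to logarithms, and their exponents cannot be improved on any set of positive measure.

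*Keywords:* Quantile density, Superefficiency, Random wavelet series, Rates of convergence

*2020 MSC:* 62G05, 62G20, 62G30

## 1. Introduction

**Motivation.** Chesneau, Dewan and Doosti [4] estimate a quantile density belonging to a Besov ball. They write its wavelet coefficients as $\int\psi_{j,k}(F(x))dx$ and replace the distribution function $F$ by the empirical one. Each coefficient is then estimated at the rate $n^{-1/2}$, which is minimax. When the parameter of a regular model ranges over a cube, this rate can be beaten only on a null set. The ball $B^s_{\infty,\infty}$ is itself a cube, of infinite dimension. Can the rate $n^{-1/2}$ be beaten on more than a null subset of it?

**On the quantile function.** Let $X_1,\dots,X_n$ be iid on $[0,1]$, with distribution function $F$ and a positive continuous density $f$. The quantile function is $Q=F^{-1}$ and the quantile density is $g=Q'=1/f(Q)$. Write $\hat F$ and $\hat Q$ for the empirical versions of $F$ and $Q$. The error of $\hat Q(u)$ is caused by the unobserved shift
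$$D(u)=\hat F(Q(u))-u, \tag{1.1}$$
which has order $n^{-1/2}$. An estimate of $D(u)$ with a smaller error would tell us which order statistic lies near $Q(u)$.

**Overview of previous works.** Kernel estimators of $g$ are compared in [14]. The wavelet estimators of [4] build on the warped bases of [15]. They attain the usual density estimation rates when $g$ is Hölder of order $1/2$, which is assumption **(A)** of [4]. For $Q$ itself, kernel smoothing gives second-order gains [7], and the recent local polynomial estimator of [13] has the same limit law as $\hat Q$ at interior points.

Le Cam [16] showed that superefficiency in regular parametric models is confined to null sets. In nonparametric problems every point can be a point of superefficiency [2]. However, the sets on which a minimax rate is beaten are small in the entropy sense studied in [1], and classical estimators have their minimax rates at generic points of Besov spaces [8]. Rates faster than $n^{-1/2}$ are known for parametric families with a singularity of known form [12]. Dyadic priors on $Q$ were introduced in [11], where Bernstein–von Mises theorems are obtained for a substitute likelihood. The uniform measure on a wavelet ball is a standard prior, see [9].

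**Contributions.** We consider balls built on smooth Daubechies wavelets, whose elements are bounded away from zero. We show that the best exponent for estimating $Q$ at almost every $g$ is
$$\gamma(s)=\begin{cases}3/(4s+3), & 0<s\le 1/4,\\ (s+2)/(4s+2), & 1/4\le s\le 1,\\ 1/2, & s\ge 1.\end{cases} \tag{1.2}$$
It is the largest of these three expressions. Thus, for $s<1$, the sample median, the sample mean and the coefficient estimators of [4] are beaten by a power of $n$ on a set of full measure. For $1/2\le s<1$, we also find the best exponent for the mean and the coefficients, which is $3/(4s+2)$. To our knowledge, neither the phenomenon nor these exponents have been described before.

The method is as follows. The wavelet coefficients of a typical $g$ are uncorrelated across levels, but they become correlated when the wavelet grid is translated. The estimators of [4] are in effect computed on a grid translated by $D$. We slide the grid until the correlation disappears, and this estimates $D$. Finding a delay as a zero of a cross-product statistic is an idea from timing recovery in digital communications [18]. A related problem, estimating the deformation of a stationary process, is treated in [5].

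**Paper organization.** Section 2 constructs the estimators. Section 3 states the results, Section 4 discusses them, and Section 5 contains the proofs.

## 2. Wavelet estimators

**Wavelet expansion.** We use the boundary-corrected Daubechies basis of [6], with coarsest level $\tau$ and mother wavelet $\psi$. Its order is taken large enough for all basis functions to be $C^4$ and for the wavelets to be orthogonal to polynomials of degree at most two.

Let $(\psi_{\tau-1,k})_k$ be an orthonormal basis of the functions with zero integral in the coarsest scaling space. Write $a=(j,k)$ and $|a|=j$. The constant $1$ and the $\psi_a$, $|a|\ge\tau-1$, form an orthonormal basis of $\mathbb L_2([0,1])$. For some integer $L$, the function $\psi_{j,k}$ is supported in
$$I_{j,k}=[(k-L)2^{-j},(k+L)2^{-j}]\cap[0,1],$$
and $\|\psi_{j,k}^{(i)}\|_\infty\le C2^{j(i+1/2)}$ for $i\le4$. If $L\le k\le 2^j-L$, then $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, which we regard as a function on $\mathbb R$.

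**Besov balls.** For $s,M>0$, put $\sigma_j=M2^{-j(s+1/2)}$ and
$$\mathcal B^s(M)=\Big\{g=1+\sum_a\sigma_{|a|}\xi_a\psi_a:\ |\xi_a|\le1\Big\},\qquad Q(u)=\int_0^ug. \tag{2.1}$$
This is a ball of $B^s_{\infty,\infty}$, centred at the quantile density of the uniform law, within the functions of integral one.

Throughout, $M$ is small enough for the elements of the ball to be uniformly bounded away from zero. For $s<1$ they are also uniformly Hölder of order $s$.

Let $\Pi$ be the uniform measure on the ball, under which the $\xi_a$ are independent and uniform on $[-1,1]$. We write $\mathbb P_g,\mathbb E_g$ when $g$ is fixed, and $\mathbb P,\mathbb E$ when $g$ is first drawn from $\Pi$.

**Shifted coefficient estimators.** We pair $\psi$ with a finer wavelet.

**Lemma 2.1.** *There are integers $j_*\ge1$ and $k_*$ such that $\psi^*=2^{j_*/2}\psi(2^{j_*}\cdot-k_*)$ satisfies $\langle\psi',\psi^*\rangle\ne0$.*

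Put $\psi^*_{j,k}=2^{j/2}\psi^*(2^j\cdot-k)$. Enlarge $L$ so that $\psi$ and $\psi^*$ are supported in $[-L+3,L-3]$, and so that $\psi^*_{j,k}$ belongs to the basis for $L\le k\le2^j-L$. For these $k$ and $t\in\mathbb R$, define
$$\hat d_{j,k}(t)=\int_0^1\psi_{j,k}(\hat F(x)-t)\,dx,\qquad \hat d^*_{j,k}(t)=\int_0^1\psi^*_{j,k}(\hat F(x)-t)\,dx .$$
At $t=0$ these are the estimators of [4]. The substitution $x=Q(u)$ gives
$$\hat d_{j,k}(t)=\int_0^1\psi_{j,k}(u+D(u)-t)\,g(u)\,du. \tag{2.2}$$

**Levels and blocks.** Let $0<s<1$ and set
$$m_j=n2^{-j},\qquad \nu_j^2=\frac{2^{j(2s+1)}}{n},\qquad \epsilon_j^2=\frac{1+\nu_j^2}{\sqrt{m_j}},\qquad B_j=\lceil\epsilon_j^2m_j\rceil .$$
Let $j_1$ be the largest integer such that
$$2^{j_1}\le\begin{cases}n^{1/(2s+1)},& s\ge1/4,\\ n^{3/(4s+3)}(\ln n)^{-\alpha},& s<1/4,\end{cases}$$
where $\alpha\ge2$ is a large enough absolute constant. Put $j_0=\min(j_1,\lfloor\frac25\log_2n\rfloor)$.

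For $j_0\le j\le j_1$, split $\{L,\dots,2^j-L\}$ into blocks $\mathcal K$ of $B_j$ consecutive integers, discarding an incomplete last block. Blocks exist for large $n$, because $2^{-j}B_j\to0$ uniformly over these levels. Put
$$I_{\mathcal K}=\bigcup_{k\in\mathcal K}[k2^{-j},(k+1)2^{-j}),\qquad R_{j,\mathcal K}(t)=\sum_{k\in\mathcal K}\hat d_{j,k}(t)\,\hat d^*_{j,k}(t).$$
Let $\mathcal K_j(u)$ be the block whose interval contains $u$, or the nearest block if there is none.

**Realigned quantile estimator.** Start from $\hat t_{j_0-1}(u)=0$. For $j=j_0,\dots,j_1$, let $\hat t_j(u)$ be the smallest zero of $R_{j,\mathcal K_j(u)}$ at distance at most $2^{-j}/\ln n$ from $\hat t_{j-1}(u)$. If there is no such zero, keep the previous value. Define
$$\tilde Q(u)=\hat Q\big(u+\hat t_{j_1}(u)\big),\qquad u\in[0,1], \tag{2.3}$$
with $\hat Q=0$ on $(-\infty,0]$ and $\hat Q=1$ on $(1,\infty)$. The estimator depends on $s$ and on the basis, but not on $M$.

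## 3. Theoretical results

### 3.1. Results for the quantile function

Theorem 3.1 gives the rate of $\tilde Q$.

**Theorem 3.1.** *Let $0<s<1$. There is $c>0$ such that, for $\Pi$-almost every $g\in\mathcal B^s(M)$ and every $p\ge1$,*
$$\big(\mathbb E_g\|\tilde Q-Q\|_\infty^p\big)^{1/p}=O\big(n^{-\gamma(s)}(\ln n)^c\big).$$
*The same bound holds with $\mathbb E$ in place of $\mathbb E_g$.*

The proof rests on an expansion of $R_{j,\mathcal K}$ around the true shift (Lemmas 5.1–5.3). Theorem 3.2 shows that the exponent is optimal, even for a single quantile.

**Theorem 3.2.** *Let $s>0$ and $u\in(0,1)$. Put $r_n=n^{-\gamma(s)}$ if $s\notin\{1/4,1\}$, and $r_n=n^{-\gamma(s)}/\ln n$ otherwise. For every sequence of estimators $\bar Q_n$ and every $\eta_n\to0$,*
$$\mathbb P\big(|\bar Q_n(u)-Q(u)|\le\eta_nr_n\big)\to0,\qquad \mathbb P\big(\|\bar Q_n-Q\|_1\le\eta_nr_n\big)\to0 .$$
*In particular, the set of $g$ at which either error is $o_{\mathbb P_g}(r_n)$ is $\Pi$-null.*

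The proof bounds the information about the position of the grid that is carried by coefficients too small to be estimated (Lemmas 5.4 and 5.5).

We can also insert $\tilde Q$ in the plug-in construction of [14]. Let $\hat f$ be the histogram with $\lceil n^{1/(2s+1)}\rceil$ equal bins, and put $\tilde g=1/\max(\hat f(\tilde Q),1/n)$.

**Corollary 3.3.** *Let $0<s<1$. There is $c>0$ such that, for $\Pi$-almost every $g$ and every $p\ge1$,*
$$\big(\mathbb E_g\|\tilde g-g\|_\infty^p\big)^{1/p}=O\big(n^{-s/(2s+1)}(\ln n)^c\big).$$

For $s<1/2$, almost no $g$ satisfies **(A)**. The usual density estimation rate is nevertheless attained, up to logarithms, at almost every $g$.

### 3.2. Faster rates for linear functionals under an additional assumption

We now assume $s\ge1/2$, so that the whole ball satisfies **(A)**. Let $w$ be a bounded measurable function that is not almost everywhere zero, and put $\Lambda=\int_0^1wQ$. The choice $w=1$ gives the mean. The choice $w=-\psi_a'$ gives the coefficient $\langle g,\psi_a\rangle$, up to the known constant $\psi_a(1)$.

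**Theorem 3.4.** *(i) Let $1/2\le s<1$. There is $c>0$ such that, for $\Pi$-almost every $g$ and every $p\ge1$,*
$$\Big(\mathbb E_g\Big|\int_0^1w\tilde Q-\Lambda\Big|^p\Big)^{1/p}=O\big(n^{-3/(4s+2)}(\ln n)^c\big).$$
*The same bound holds with $\mathbb E$ in place of $\mathbb E_g$.*

*(ii) Put $r_n=n^{-3/(4s+2)}$ if $1/2\le s<1$, $r_n=n^{-1/2}/\ln n$ if $s=1$, and $r_n=n^{-1/2}$ if $s>1$. For every sequence of estimators $\bar\Lambda_n$ and every $\eta_n\to0$,*
$$\mathbb P\big(|\bar\Lambda_n-\Lambda|\le\eta_nr_n\big)\to0 .$$
*The set of $g$ at which the error is $o_{\mathbb P_g}(r_n)$ is $\Pi$-null.*

The gain over Theorem 3.1 comes from averaging the errors of different blocks.

## 4. Discussion of the rates

Table 1: Exponents of $1/n$, up to logarithms.

| $s$ | $1/8$ | $1/4$ | $1/2$ | $3/4$ | $\ge1$ |
|---|---|---|---|---|---|
| Empirical estimators | $1/2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
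| Best for $Q$, almost everywhere | $6/7$ | $3/4$ | $5/8$ | $11/20$ | $1/2$ |
| Best for $\Lambda$, almost everywhere | $\ge6/7$ | $\ge3/4$ | $3/4$ | $3/5$ | $1/2$ |

(i) Level $j$ locates the grid to within $2^{-j}\epsilon_j$. Above the noise level, where $\nu_j\le1$, this has order $n^{-1/4}2^{-3j/4}$. Below it, the order is $n^{-3/4}2^{j(s-1/4)}$. Hence for $s<1/4$ it pays to use levels that a thresholding rule would discard. This explains the elbow at $1/4$.

(ii) The gain is not uniform over the ball. The submodels $g=1+z\sigma_{|a|}\psi_a$ are regular, so the minimax rate for $Q(u)$ and for $\Lambda$ is $n^{-1/2}$.

(iii) It matters that the ball consists of quantile densities. Suppose that the density $f$ is drawn from $\Pi$ instead. Changing one $\xi_a$ by $z$ then moves the law of the sample by at most $C\sqrt n|z|$ in total variation. The reduction in the proof of Theorem 3.2, with all other coordinates frozen, shows that the mean can be estimated with error $o(n^{-1/2})$ only on a null set, for every $s$.

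(iv) "Almost every" refers to $\Pi$, and the estimator uses the basis that defines $\Pi$. The results are asymptotic, and we make no claim about moderate sample sizes. We have not determined the optimal logarithmic factors, or the best exponent for $\Lambda$ when $s<1/2$.

## 5. Proofs

### 5.1. Auxiliary results

Throughout, $n$ is large. Constants $C$ may depend on $s$, $M$, the basis, and the fixed $u$ or $w$ of the theorem in question.

**Notation for the upper bounds.** An event is *overwhelming* if its complement has probability $O(n^{-r})$ for every $r$. We write $Y\prec b$, or $Y=O_\prec(b)$, if $|Y|\le b(\ln n)^c$ is overwhelming for some $c$, uniformly in the indices involved. Polynomially many such bounds hold simultaneously.

Put $\|Y\|_{(r)}=(\mathbb E|Y|^r)^{1/r}$. If $\|Y\|_{(r)}\le Cr^cb$ for all $r\ge2$, then $Y\prec b$, by Markov's inequality with $r=(\ln n)^2$.

The variables $U_i=F(X_i)$ are uniform and independent of $\xi$. As a point set, they have the law of a Poisson process $\mathcal N$ of rate $n$ on $[0,1]$, conditioned to have $n$ points. This condition has probability at least $n^{-1/2}/C$. So it suffices to prove each $\prec$ bound for the unconditioned process, with
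$$\hat U(u)=\mathcal N([0,u])/n,\qquad D(u)=\hat U(u)-u.$$
In that model $\hat d_{j,k}$ is defined by (2.2), and $\hat Q=Q\circ\hat U^{-1}$, where the generalized inverse is restricted to $[0,1]$.

We use three standard inequalities.

- *Bernstein* (see [10]). The integral $Y=\int\varphi\,(d\mathcal N-n\,du)$ satisfies $\mathbb P(|Y|>x)\le2\exp\{-x^2/(2n\|\varphi\|_2^2+x\|\varphi\|_\infty)\}$. Hence $\|Y\|_{(r)}\le Cr(\sqrt n\|\varphi\|_2+\|\varphi\|_\infty)$.
- *Burkholder* [3]. Martingale differences satisfy $\|\sum Y_k\|_{(r)}\le(r-1)(\sum\|Y_k\|_{(r)}^2)^{1/2}$ for $r\ge2$.
- *McDiarmid* [17]. If a function $Y$ of independent variables changes by at most $c_a$ when the variable of index $a$ changes, then $\mathbb P(|Y-\mathbb EY|>x)\le2\exp(-2x^2/\sum c_a^2)$. The case of countably many variables follows by martingale convergence.

Bernstein's inequality on a grid of mesh $1/n$, together with the monotonicity of $\hat U$, shows that the following event is overwhelming:
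$$|D(u)-D(v)|\le C\Big(\sqrt{|u-v|/n}\,\ln n+(\ln n)^2/n\Big)\quad\text{for all }u,v. \tag{5.1}$$

Let $s<1$ and $j_0\le j\le j_1$. Write $h=2^{-j}$ and drop the index $j$ from $m,\nu,\epsilon,B$. By the definitions, $m$ exceeds a positive power of $n$, and
$$\sqrt{B/m}\le\sqrt2\,\epsilon,\qquad (1+\nu^2)/\sqrt B\le\epsilon,\qquad \epsilon\le C(\ln n)^{-3\alpha/4}. \tag{5.2}$$
Let $u_k=(k-L)h$ be the left end of $I_{j,k}$, and put $u_{\mathcal K}=u_{\min\mathcal K}$. For $k\in\mathcal K$, let $y_k$ be $(D(u_k)-D(u_{\mathcal K}))/h$ truncated to $[-1,1]$. On the event (5.1), $|y_k|\le C\epsilon\ln n$ and the truncation has no effect.

For $|\theta|\le2$, define
$$x_k(\theta)=h^{-s-1/2}\int\psi_{j,k}(u+h\theta)g(u)\,du,\qquad z_k(\theta)=-\sqrt n\,g(u_k)\int\psi_{j,k}(u+h\theta)\,dD(u).$$
Define $x_k^*,z_k^*$ in the same way from $\psi^*$, and put
$$\mu_k(\theta)=\mathbb E[x_k(\theta)x_k^*(\theta)],\qquad \zeta_k=(x_k+\nu z_k)(x_k^*+\nu z_k^*)-\mu_k .$$

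**Lemma 5.1.** *(i) For $i\le2$, $\sup_\theta|x_k^{(i)}(\theta)|\le C$ and $\sup_\theta|z_k^{(i)}(\theta)|\prec1$.*

*(ii) $\mu_k(\theta)=\kappa\theta+O(\theta^2)$, where $\kappa\ne0$ does not depend on $n,j,k$.*

*(iii) Uniformly in $|y|\le1$ and $k\in\mathcal K$,*
$$h^{-s-1/2}\,\hat d_{j,k}\big(D(u_{\mathcal K})+hy\big)=(x_k+\nu z_k)(y_k-y)+O_\prec\big((1+\nu)m^{-1/2}\big).$$
*Parts (i) and (iii) also hold for the starred quantities.*

**Lemma 5.2.** *Let $(\lambda_k)$ be deterministic weights, indexed by the union of the blocks of level $j$. For $i\in\{0,1\}$,*
$$\sup_{|y|\le1}\Big|\sum_k\lambda_k\zeta_k^{(i)}(y_k-y)\Big|\prec(1+\nu^2)\Big(\sum_k\lambda_k^2\Big)^{1/2}.$$

**Lemma 5.3.** *At level $j=j_1$, we have $\|\hat t_{j}-D\|_\infty\prec h\epsilon$. Moreover, uniformly in $u$,*
$$\hat t_{j}(u)=\frac1B\sum_{k\in\mathcal K_j(u)}\Big(D(u_k)+\frac h\kappa\zeta_k(y_k)\Big)+O_\prec(h\epsilon^2). \tag{5.3}$$

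**Notation for the lower bounds.** Here the sample size is exactly $n$, and $X_i=Q(U_i)$. The symbol $T$ stands for $T(X_1,\dots,X_n)$, where $T$ is a smooth function with $|T|\le1$. Such functions suffice to bound total variation distances.

Put $S(\varphi)=\sum_i\varphi(U_i)$, and let $\mathbb E_U$ denote integration over the $U_i$ only. If $\int\varphi=0$, then
$$\mathbb E_U|S(\varphi)|\le\sqrt n\,\|\varphi\|_2. \tag{5.4}$$
The primitive $\Psi_a(u)=\int_0^u\psi_a$ is supported in $I_a$, vanishes at $0$ and $1$, and is bounded by $C2^{-|a|/2}$. Let $g_j$ be the partial sum of (2.1) through level $j$, and put
$$\Gamma_j=\sum_{i=0}^j2^{i(1-s)},\qquad \omega_j=2^{-2js}\big(1+\sqrt{n2^{-j}}\big).$$
Then $g_j$ belongs to the ball, $|g_j'|\le C\Gamma_j\le C2^j$, and $|g_j''|\le C4^j$.

**Lemma 5.4.** *Let $g=1+\sum_a\sigma_{|a|}t_a\xi_a\psi_a$ with fixed $t_a\in[0,1]$, where some $\xi_a$ are frozen and the others are independent and uniform. Let $\ell>0$, and let $\mathcal A$ be a set of at most $C\ell2^j$ unfrozen indices of level $j$. For each $a\in\mathcal A$, assume that:*

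- *$g$ is $C^1$ on $I_a$, with $|g'|\le C2^j$ there;*
- *$\varphi_a\in C^2([0,1])$ depends only on coordinates other than $\xi_a$, vanishes outside $I_a$ and at $0$ and $1$, and satisfies $|\varphi_a'|\le\beta$ and $|\varphi_a''|\le\beta2^j$.*

*Then*
$$\Big|\mathbb E\Big[T\sum_{a\in\mathcal A}\xi_aS(\varphi_a')\Big]\Big|\le C\beta\,2^{js}\omega_j\sqrt{n\ell}.$$

**Lemma 5.5.** *Let $|a_0|\le J\le J'$ with $\Gamma_{J'}\le2^J$, and put $\ell=2^{-|a_0|}$. Freeze the coordinates of level at most $J$ other than $\xi_{a_0}$. Let $P^z$ be the law of the sample when $\xi_{a_0}=z$ and the coordinates above level $J$ are independent and uniform. For $z,z'\in[-1,1]$ and $\delta=|z-z'|\ell^{1+s}$,*
$$\|P^z-P^{z'}\|_{TV}\le C\sqrt{n\ell}\,\Big\{\delta\Big(\frac1\ell+\Gamma_J+\sum_{J<j\le J'}2^j\omega_j\Big)+\omega_{J'}\Big\}.$$

### 5.2. Proofs of the auxiliary results

**Proof of Lemma 2.1.** Suppose that $\psi'$ is orthogonal to all wavelets of positive level on $\mathbb R$. For $j<0$, integration by parts and rescaling give
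$$\langle\psi',\psi_{j,k}\rangle=-2^j\langle\psi',\psi_{-j,-2^{-j}k}\rangle=0 .$$
Hence $\psi'$ is a combination of integer translates of $\psi$, and compact support makes this combination finite. The Fourier transform of $\psi$ is entire and not identically zero. Dividing by it shows that $\omega\mapsto i\omega$ is a trigonometric polynomial, which is false. □

**Proof of Lemma 5.1.** (i) The function $\psi_{j,k}(\cdot+h\theta)$ and its derivatives in $\theta$ are supported in $I_{j,k}$, have zero integral, and are bounded by $Ch^{-1/2}$. Since $|g-g(u_k)|\le Ch^s$ on $I_{j,k}$, the bounds on $x_k$ follow.

Put $\Delta=D-D(u_k)$. By (5.1), $\sup_{I_{j,k}}|\Delta|\prec\sqrt{h/n}=hm^{-1/2}$. The bounds on $z_k$ now follow from
$$z_k(\theta)=\sqrt n\,g(u_k)\int\psi_{j,k}'(u+h\theta)\Delta(u)\,du. \tag{5.5}$$

(ii) Let $a$ and $a^*$ be the indices of $\psi_{j,k}$ and $\psi_{j,k}^*$, and put $b=2^{-j_*(s+1/2)}<1$. Then $x_k(0)=M\xi_a$ and $x_k^*(0)=Mb\,\xi_{a^*}$, so $\mu_k(0)=0$.

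The coefficient of $\xi_{a^*}$ in $x_k'(0)$ is $Mb\langle\psi',\psi^*\rangle$. The coefficient of $\xi_a$ in $(x_k^*)'(0)$ is $-M\langle\psi',\psi^*\rangle$. Therefore
$$\kappa=\mu_k'(0)=\tfrac13M^2(b^2-1)\langle\psi',\psi^*\rangle\neq0 .$$
Part (i) gives $|\mu_k''|\le C$.

(iii) Put $\theta=y_k-y$. On the event (5.1), the argument of $\psi_{j,k}$ in (2.2) is $u+h\theta+\Delta(u)$. It is nondecreasing in $u$. Its values at the two ends of $I_{j,k}$ lie on opposite sides of the support of $\psi_{j,k}$. So the integral may be restricted to $I_{j,k}$.

Expand the integrand to first order in $\Delta$. The integrated remainder is $O_\prec(h^{1/2}/m)=O_\prec(h^{s+1/2}\nu m^{-1/2})$. Replacing $g(u)$ by $g(u_k)$ in the linear term costs $O_\prec(h^{s+1/2}m^{-1/2})$. Now use (5.5) and $\nu=n^{-1/2}h^{-s-1/2}$. □

**Proof of Lemma 5.2.** Normalize $\sum\lambda_k^2=1$. By Lemma 5.1(i), the sum is Lipschitz in $y$ with constant $O_\prec((1+\nu^2)\sqrt n)$. Using a grid of mesh $1/n$, it is enough to treat a fixed $y$. Put $\theta_k=y_k-y$ and split
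$$\zeta_k=(x_kx_k^*-\mu_k)+\big(\nu x_kz_k^*+\nu z_kx_k^*+\nu^2z_kz_k^*\big).$$

For the first part, condition on $\mathcal N$. The $\theta_k$ are then constants, and the sum is centred. Each of $x_k,x_k^*$ and their first derivatives is a linear form in $\xi$.

Consider the inner product of $\psi_a$ with one of the shifted wavelets defining these forms. Expand the coarser function by Taylor's formula and use the three vanishing moments of the finer one. This bounds the inner product by $C2^{-7||a|-j|/2}$. Since $s<1$, the coefficient of $\xi_a$ in each linear form is at most $C\beta_{k,a}$ in absolute value, where
$$\beta_{k,a}=2^{-2||a|-j|}\,\mathbf 1\{I_a\cap I_{j,k}\ne\emptyset\}.$$
The matrix $(\beta_{k,a})$ has bounded row sums and bounded column sums, so it is bounded on $\ell_2$. By Lemma 5.1(i), changing $\xi_a$ changes the sum by at most $c_a=C\sum_k|\lambda_k|\beta_{k,a}$. Thus $\sum_ac_a^2\le C$, and McDiarmid's inequality bounds the first part by $O_\prec(1)$.

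For the second part, condition on $\xi$. The variable $\theta_k$ depends only on $\mathcal N$ restricted to $[0,u_k]$. The processes $z_k,z_k^*$ depend only on its restriction to $I_{j,k}$. For every fixed $\theta$ they are centred, and
$$\mathbb E[z_k(\theta)z_k^*(\theta)\mid\xi]=g(u_k)^2\langle\psi,\psi^*\rangle=0 .$$
These identities can be differentiated in $\theta$. Consequently, along each residue class of $k$ modulo $2L$, the terms are martingale differences, for $i=0$ and for $i=1$.

Bernstein's inequality bounds the $\|\cdot\|_{(r)}$ norm of the term of index $k$ by $Cr^2(1+\nu^2)|\lambda_k|$. Burkholder's inequality then bounds the norm of the sum by $Cr^3(1+\nu^2)$. □

**Proof of Lemma 5.3.** Consider any level $j_0\le j\le j_1$ and any block $\mathcal K$. Put
$$\bar y=\frac1B\sum_{k\in\mathcal K}y_k,\qquad Z=\frac1B\sum_{k\in\mathcal K}\zeta_k(y_k),\qquad \mathcal R(y)=\frac{R_{j,\mathcal K}(D(u_{\mathcal K})+hy)}{Bh^{2s+1}}.$$
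Since $(1+\nu)^2m^{-1/2}\le2\epsilon^2$, Lemma 5.1 gives
$$\mathcal R(y)=\frac1B\sum_{k\in\mathcal K}(\mu_k+\zeta_k)(y_k-y)+O_\prec(\epsilon^2).$$
By Lemma 5.2 and (5.2), $Z\prec\epsilon$, and the average of $\zeta_k(y_k-y)$ equals $Z+|y|\,O_\prec(\epsilon)$. Also $\max_k|y_k|\prec\epsilon$. Using Lemma 5.1(ii) and $|yv|\le y^2+v^2$, we obtain
$$\mathcal R(y)=\kappa(\bar y-y)+Z+O(y^2)+O_\prec(\epsilon^2),\qquad |y|\le1. \tag{5.6}$$

Also $|u-u_{\mathcal K_j(u)}|\le CBh$. Hence, on one overwhelming event, for all levels, blocks, $u$ and $|y|\le1$,
$$|\mathcal R(y)+\kappa y|\le Cy^2+\epsilon(\ln n)^{c_0},\qquad |D(u)-D(u_{\mathcal K_j(u)})|\le h\epsilon(\ln n)^{c_0}. \tag{5.7}$$
The exponent $c_0$ is absolute. In particular it does not depend on $\alpha\ge2$, since increasing $\alpha$ only removes levels. Put $\rho=1/\ln n$. By (5.2), we may fix $\alpha$ so that $\epsilon(\ln n)^{c_0}=o(\rho)$ uniformly over the levels.

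We argue by induction on this event. Suppose that $|\hat t_{j-1}(u)-D(u)|\le h\rho/4$. This holds at $j_0$, because $2^{j_0}\|D\|_\infty\prec n^{-1/10}$. In the variable $y$, the search interval then contains $[-\rho/2,\rho/2]$ and is contained in $[-2\rho,2\rho]$.

By (5.7), the continuous function $\mathcal R$ has opposite signs at $\pm\rho/2$, so a zero exists. Again by (5.7), every zero in the search interval satisfies $|y|\le C\epsilon(\ln n)^{c_0}$. Therefore
$$|\hat t_j(u)-D(u)|\le Ch\epsilon(\ln n)^{c_0}=o(h\rho).$$
This gives the induction hypothesis at level $j+1$ and proves the first claim.

At the selected zero, (5.6) reads $y=\bar y+Z/\kappa+O_\prec(\epsilon^2)$, which is (5.3). □

**Proof of Lemma 5.4.** Put $V_a=\sigma_j\Psi_a/g$. Then $|V_a|\le C2^{-j(s+1)}$ and $|V_a'|\le C2^{-js}$. Since $X_i=Q(U_i)$, the chain rule gives $\partial_{\xi_a}T=t_a\sum_iV_a(U_i)\partial_{U_i}T$. Let $G$ be a $C^1$ function of the $U_i$ that does not depend on $\xi_a$. Integration by parts gives
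$$\partial_{\xi_a}\mathbb E_U[TG]=-t_a\,\mathbb E_U\Big[T\sum_i\partial_{U_i}\big(V_a(U_i)G\big)\Big]. \tag{5.8}$$
There are no boundary terms, because $V_a(0)=V_a(1)=0$.

A uniform variable on $[-1,1]$ satisfies the Stein identity $\mathbb E[\xi\Phi(\xi)]=\mathbb E[\frac12(1-\xi^2)\Phi'(\xi)]$ (see [19]). Apply it together with (5.8) for $G=S(\varphi_a')$. With $\pi_a=t_a(1-\xi_a^2)/2$, we obtain
$$\mathbb E\Big[T\sum_{a\in\mathcal A}\xi_aS(\varphi_a')\Big]=-\mathbb E\Big[T\Big(S(K_1)+\sum_{i\ne i'}K_2(U_i,U_{i'})\Big)\Big],$$
where
$$K_1=\sum_{a\in\mathcal A}\pi_a(V_a\varphi_a')',\qquad K_2(u,v)=\sum_{a\in\mathcal A}\pi_aV_a'(u)\varphi_a'(v).$$

The intervals $I_a$ have bounded overlap, so both functions are bounded by $C\beta2^{-js}$. The function $K_1$ has zero integral and a support of length at most $C\ell$. By (5.4), it contributes at most $C\beta2^{-js}\sqrt{n\ell}$.

The kernel $K_2$ has zero integral in each variable and a support of area at most $C\ell2^{-j}$. Given $\xi$, the double sum therefore has second moment at most $2n^2\|K_2\|_2^2$. It contributes at most $C\beta2^{-js}n\sqrt{\ell2^{-j}}$. □

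**Proof of Lemma 5.5.** *Step 1: removing the finest levels near $I_{a_0}$.* Let $I^{(J'+1)}$ be $I_{a_0}$ enlarged by $2L2^{-J}$ on each side. For $j>J'$, let $I^{(j+1)}$ be $I^{(j)}$ enlarged by $2L2^{-j}$ on each side. All these intervals have length at most $C\ell$.

Let $\mathcal A_j$ be the set of indices of level $j$ with $I_a\cap I^{(j)}\neq\emptyset$. For $j\ge J'$, obtain $g^{[j]}$ from $g$ by deleting the terms indexed by $\bigcup_{i>j}\mathcal A_i$. Then $g^{[j]}=g_j$ on $I^{(j+1)}\cap[0,1]$, and $g^{[j]}\to g$ uniformly.

For $j>J'$, interpolate between $g^{[j-1]}$ and $g^{[j]}$ by multiplying the terms indexed by $\mathcal A_j$ by $t\in[0,1]$. Call the result $\bar g$. On each $I_a$ with $a\in\mathcal A_j$, it has no terms above level $j$. The integration by parts in (5.8) gives
$$\frac d{dt}\mathbb ET=-\mathbb E\big[T\,S((W/\bar g)')\big],\qquad W=\sigma_j\sum_{a\in\mathcal A_j}\xi_a\Psi_a .$$
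Write
$$\frac W{\bar g}=\sum_{a\in\mathcal A_j}\xi_a\frac{\sigma_j\Psi_a}{g_{j-1}}-\frac{W(\bar g-g_{j-1})}{\bar g\,g_{j-1}}.$$
Lemma 5.4 applies to the first term with $\beta=C2^{-js}$. The derivative of the second term is bounded by $C2^{-2js}$ and is supported on a set of length at most $C\ell$, so (5.4) applies to it. Thus $|\frac d{dt}\mathbb ET|\le C\omega_j\sqrt{n\ell}$.

Summing over $j>J'$ shows that replacing $g$ by $g^{[J']}$ changes $\mathbb ET$ by at most $C\omega_{J'}\sqrt{n\ell}$, for any value of $\xi_{a_0}$.

*Step 2: moving $\xi_{a_0}$.* In the model $g^{[J']}$, put $\xi_{a_0}=z+t(z'-z)$ and $H=(z'-z)\sigma_{|a_0|}\Psi_{a_0}$. Then $|H^{(i)}|\le C\delta\ell^{-i}$ for $i\le2$, and
$$\frac d{dt}\mathbb ET=-\mathbb E\big[T\,S((H/g_{J'})')\big].$$
With $v=g_{J'}-g_J$,
$$\frac H{g_{J'}}=\frac H{g_J}+\frac{Hv^2}{g_{J'}g_J^2}-\sum_{J<|a|\le J'}\xi_a\frac{\sigma_{|a|}H\psi_a}{g_J^2}.$$
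We have $|v|\le C2^{-Js}$ and $|v'|+|g_{J'}'|\le C\Gamma_{J'}\le C2^J$. Since $2^{J(1-s)}\le\Gamma_J$, the first two terms have derivatives bounded by $C\delta(\ell^{-1}+\Gamma_J)$. By (5.4), they contribute at most $C\delta(\ell^{-1}+\Gamma_J)\sqrt{n\ell}$.

In the last sum, only indices with $I_a\cap I_{a_0}\ne\emptyset$ occur. Their intervals lie in $I^{(J'+1)}$, where the quantile density has derivative at most $C2^J$ in absolute value. Lemma 5.4, with $\beta=C\delta2^{j(1-s)}$, bounds the contribution of level $j$ by $C\delta2^j\omega_j\sqrt{n\ell}$. Integrating over $t$ and adding the errors from Step 1 proves the lemma. □

### 5.3. Proofs of the main results

Put $N=n^{1/(2s+1)}$ and $\delta_n=n^{-\gamma}$, where $\gamma=\gamma(s)$.

**Proof of Theorem 3.1.** Let $e=\hat t_{j_1}-D$. Lemma 5.3 and the choice of $j_1$ give $\|e\|_\infty\prec\delta_n$.

We have $\tilde Q(u)=Q(v)$ with $v=\hat U^{-1}(\hat U(u)+e(u))$. Therefore $|\hat U(v)-\hat U(u)|\le|e(u)|+1/n$. On the event (5.1), this implies
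$$|v-u|\le2|e(u)|+C(\ln n)^2/n. \tag{5.9}$$
Since $g$ is bounded, $\|\tilde Q-Q\|_\infty\prec\delta_n$.

Thus, for some $c$, the events $E_n=\{\|\tilde Q-Q\|_\infty>\delta_n(\ln n)^c\}$ satisfy
$$\int\sum_nn^r\,\mathbb P_g(E_n)\,\Pi(dg)<\infty\quad\text{for every integer }r.$$
For almost every $g$, it follows that $\mathbb P_g(E_n)=O(n^{-r})$ for every $r$. The error never exceeds one, so both moment bounds follow. □

**Proof of Theorem 3.2.** *Step 1: a reduction.* Let $\Lambda$ denote either $Q(u)$ or $\int wQ$, and let $\Lambda_J$ be the same functional computed from $g_J$. Suppose that $a_0$ and $J$ can be chosen, depending on $n$, so that the following hold in the notation of Lemma 5.5.

(a) The slope of $\Lambda_J$ in $\xi_{a_0}$ is at least $\ell^{1+s}/C$ in absolute value, $r_n=o(\ell^{1+s})$, and $\Lambda-\Lambda_J=o_{\mathbb P}(r_n)$.

(b) For each integer $q\ge1$ and all large $n$, $\|P^z-P^{z'}\|_{TV}\le C_q\delta/r_n+Cq^{-1/2}$, where $C$ does not depend on $q$.

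Given an estimator $\bar\Lambda_n$, solve $\Lambda_J=\bar\Lambda_n$ for $\xi_{a_0}$. The solution $\bar\xi$ is a function of the sample and of the frozen coordinates. By (a), there are numbers $\vartheta_n>0$ with $\vartheta_n=o(r_n\ell^{-1-s})$ such that
$$\mathbb P(|\bar\Lambda_n-\Lambda|\le\eta_nr_n)\le\mathbb P(|\bar\xi-\xi_{a_0}|\le\vartheta_n)+o(1).$$

For $z\in[-1,1-3q\vartheta_n]$ and $0\le i<q$, put $z_i=z+3i\vartheta_n$. The events $\{|\bar\xi-z_i|\le\vartheta_n\}$ are disjoint. Comparing each $P^{z_i}$ with $P^z$ by (b) gives
$$\frac1q\sum_{i<q}P^{z_i}(|\bar\xi-z_i|\le\vartheta_n)\le\frac1q+Cq^{-1/2}+o(1).$$
Integrate over $z$ and over the frozen coordinates. Since $\vartheta_n\to0$, we get $\limsup_n\mathbb P(|\bar\xi-\xi_{a_0}|\le\vartheta_n)\le Cq^{-1/2}$. Letting $q\to\infty$ yields
$$\mathbb P(|\bar\Lambda_n-\Lambda|\le\eta_nr_n)\to0. \tag{5.10}$$

Now let $\mathcal G$ be the set of $g$ at which the error is $o_{\mathbb P_g}(r_n)$. By dominated convergence, $\mathbb P(g\in\mathcal G,\ |\bar\Lambda_n-\Lambda|>\eta_nr_n)\to0$ if $\eta_n\to0$ slowly enough. Then (5.10) forces $\Pi(\mathcal G)=0$.

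*Step 2: choosing $a_0$ for $\Lambda=Q(u)$.* The numbers $\Psi_a(u)$ are the wavelet coefficients of $\mathbf 1_{[0,u]}$. The partial sum of this function below level $j$ is Lipschitz with constant $C2^j$. On one side of $u$, it therefore differs from $\mathbf 1_{[0,u]}$ by at least $1/4$ on an interval of length $2^{-j}/C$. Hence, for large $j$,
$$\sum_{|a|\ge j}\Psi_a(u)^2\ge2^{-j}/C.$$
Each level $i$ has a bounded number of nonzero terms, each at most $C2^{-i}$. So there is an index with $j\le|a_0|\le j+C$ and $|\Psi_{a_0}(u)|\ge2^{-|a_0|/2}/C$. It satisfies the slope condition in (a).

*Step 3: the case $s<1$.* Choose $\ell\asymp n\delta_n^2$ by Step 2, together with $2^J\asymp N$ and $2^{J'}\asymp q/\delta_n$. Formula (1.2) gives
$$2\gamma-1<\frac1{2s+1}<\gamma<1,\qquad \gamma(1-s)<\frac1{2s+1},\qquad (2\gamma-1)(1+s)<\gamma<\frac{1+s}{2s+1}.$$
The first two groups ensure that $|a_0|\le J\le J'$, $2^{J'}\le n$ and $\Gamma_{J'}\le2^J$. The third gives the rest of (a), because $|\Lambda-\Lambda_J|\le CN^{-1-s}$.

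For (b), note that $2\gamma-1\ge(1-s)/(2s+1)$, so $\Gamma_J\le CN^{1-s}\le C/\ell$. Moreover,
$$\sum_{J<j\le J'}2^j\omega_j\le2\sqrt n\sum_{J<j\le J'}2^{j(1/2-2s)}\le\begin{cases}CN^{1-s}\asymp1/\ell,&s>1/4,\\ C\sqrt n\,\ln n\asymp(\ln n)/\ell,&s=1/4,\\ C_q\sqrt n\,\delta_n^{2s-1/2}\asymp C_q/\ell,&s<1/4.\end{cases}$$
Finally, $\sqrt{n\ell}/\ell\asymp1/\delta_n$, and $\gamma\ge3/(4s+3)$ gives
$$\sqrt{n\ell}\,\omega_{J'}\le Cq^{-2s-1/2}\,n^{3/2}\delta_n^{2s+3/2}\le Cq^{-1/2}.$$
Lemma 5.5 now yields (b).

*Step 4: the case $s\ge1$.* Take a fixed $a_0$ with nonzero slope, and $J=J'$ with $2^J\asymp n$. Then (a) holds and $\sqrt n\,\omega_{J}\to0$. The quantity $\Gamma_J$ is bounded if $s>1$ and is $O(\ln n)$ if $s=1$. Hence (b) holds.

*Step 5: the $\mathbb L_1$ error.* By Markov's inequality and Fubini's theorem,
$$\mathbb P(\|\bar Q_n-Q\|_1\le\eta_nr_n)\le2\int_0^1\mathbb P\big(|\bar Q_n(u)-Q(u)|\le2\eta_nr_n\big)\,du .$$
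The right side tends to zero by dominated convergence. The statement on null sets follows as in Step 1. □

**Proof of Corollary 3.3.** The densities $f=1/g(F)$ are uniformly Hölder of order $s$, and are bounded above and away from zero. Bernstein's inequality for the bin counts gives $\|\hat f-f\|_\infty\prec N^{-s}$. Since $\delta_n\le1/N$,
$$\|\hat f(\tilde Q)-f(Q)\|_\infty\le\|\hat f-f\|_\infty+C\|\tilde Q-Q\|_\infty^s\prec N^{-s}.$$
Thus $\|\tilde g-g\|_\infty\prec N^{-s}$. As $0<\tilde g\le n$, we conclude as for Theorem 3.1. □

**Proof of Theorem 3.4.** (i) Work at level $j_1$ and put $\ell=Bh$. Then
$$h\asymp N^{-1},\qquad \nu\asymp1,\qquad \epsilon^2\asymp N^{-s},\qquad \ell\asymp N^{s-1},\qquad \delta_n=N^{-1-s/2}.$$
In particular, $\sqrt\ell\,\delta_n\asymp\ell/\sqrt n\asymp N^{-3/2}$, and $N^{-1-s}\le N^{-3/2}$.

Let $e$ and $v$ be as in the proof of Theorem 3.1. On an overwhelming event, $0<\hat U(u)+e(u)\le\hat U(1)$ for all $u\in[\ell,1-\ell]$. For these $u$, we have $\hat U(v)-\hat U(u)=e(u)+O(1/n)$. By (5.1), (5.9) and the Hölder property of $g$,
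$$\tilde Q(u)-Q(u)=g(u)e(u)+O_\prec\big(\delta_n^{1+s}+\sqrt{\delta_n/n}\big)=g(u)e(u)+O_\prec(N^{-3/2}).$$
The remaining values of $u$ contribute $O_\prec(\ell\delta_n)$ to the integral. It thus suffices to prove $\int wge\prec N^{-3/2}$.

We first show that, uniformly over deterministic $\varphi$ with $\|\varphi\|_2\le1$,
$$\int_0^1\varphi e\prec N^{-3/2}. \tag{5.11}$$
The set not covered by the $I_{\mathcal K}$ has length at most $C\ell$, and contributes $O_\prec(\sqrt\ell\,\delta_n)$. On each $I_{\mathcal K}$ we use (5.3), whose remainder is $O_\prec(N^{-1-s})$. Two sums are left.

The first is the sum over blocks of
$$Y_{\mathcal K}=\int_{I_{\mathcal K}}\varphi(u)\Big(\frac1B\sum_{k\in\mathcal K}D(u_k)-D(u)\Big)du .$$
This variable is centred and depends only on $\mathcal N$ restricted to $[u_{\mathcal K},\sup I_{\mathcal K}]$. So the variables attached to alternate blocks are independent. Bernstein's inequality gives
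$$\|Y_{\mathcal K}\|_{(r)}\le Cr\,\frac{\ell}{\sqrt n}\Big(\int_{I_{\mathcal K}}\varphi^2\Big)^{1/2}.$$
By Burkholder's inequality, $\sum_{\mathcal K}Y_{\mathcal K}\prec\ell/\sqrt n$.

The second sum is $\kappa^{-1}\sum_k\lambda_k\zeta_k(y_k)$, where $\lambda_k=hB^{-1}\int_{I_{\mathcal K}}\varphi$ for $k\in\mathcal K$. Here $\sum_k\lambda_k^2\le h^2\ell/B=h^3$. Lemma 5.2 bounds this sum by $O_\prec(N^{-3/2})$, which proves (5.11).

Finally, replacing $g$ by $g_{j_1}$ in $\int wge$ costs $O_\prec(N^{-s}\delta_n)$. Apply (5.11) simultaneously to the $O(N)$ functions $w$ and $w\psi_a$, $|a|\le j_1$, whose $\mathbb L_2$ norms are bounded. Since $s\ge1/2$, we have $\sum_{|a|\le j_1}\sigma_{|a|}\le C\ln n$. Hence $\int wge\prec N^{-3/2}=n^{-3/(4s+2)}$, and we conclude as for Theorem 3.1.

(ii) We check conditions (a) and (b) from the proof of Theorem 3.2. The primitive of $w$ is not constant, so integration by parts gives a fixed $a_0$ with $\int w\Psi_{a_0}\ne0$. For $s\ge1$, Step 4 of that proof applies unchanged.

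For $1/2\le s<1$, take $2^J\asymp N$ and $2^{J'}\asymp N^{3/2}$. Then $2^{J'}\le n$ and $\Gamma_{J'}\le CN^{3/4}\le2^J$. Since $|\int w\Psi_a|\le C2^{-3|a|/2}$,
$$\mathbb E(\Lambda-\Lambda_J)^2\le C\sum_{j>J}2^{-2j}\sigma_j^2\le CN^{-2s-3}=o(r_n^2).$$
This proves (a). Lemma 5.5 gives
$$\|P^z-P^{z'}\|_{TV}\le C\delta\sqrt n\,N^{1-s}+C\sqrt n\,\omega_{J'}\le C\delta/r_n+CN^{1/4-s},$$
which proves (b). □
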